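# Optimal amortization of SHAP values via factored Fourier representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized SHAP algorithms compress a black-box predictor once and explain many inputs from the compressed copy. FourierSHAP does this with a sparse Fourier representation. We ask how small the copy can be for an arbitrary bounded predictor, and whether Fourier sparsity is the right way to compress. For $n$ uniform binary features and mean squared error $\varepsilon$, we prove that $\Theta(n^{\lfloor(\ln 2)/\varepsilon\rfloor})$ bits, and as many queries, are necessary and sufficient. This holds for every fixed $\varepsilon<\ln 2$ for which $(\ln 2)/\varepsilon$ is not an integer. The optimum is attained by a constant number of *products* of low-degree Fourier expansions, which we learn in time nearly linear in their size. Sparse Fourier representations and shallow tree ensembles are polynomially larger: their exponent is at least $(\pi^2/12-o(1))/\varepsilon$ as $\varepsilon\to0$.

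## 1 Introduction

A deployed model may have to justify millions of individual predictions. SHAP values (Lundberg and Lee, 2017) do so by dividing each prediction among the input features according to the rule of Shapley (1953). When the model is a black box, estimating these values afresh for every input takes many queries.

Amortized methods move this work into a first stage that is run once. FastSHAP (Jethani et al., 2022) trains a network that outputs SHAP values, and InstaSHAP (Enouen and Liu, 2025) trains an additive model with low-order interactions. FourierSHAP (Gorji, Amrollahi and Krause, 2025) extracts a sparse Fourier approximation of the predictor and evaluates its SHAP values in closed form. It is motivated by the spectral bias of trained models, and its sparsity parameter trades accuracy against cost.

This raises a question that, to our knowledge, has not been studied. *What is the best possible trade-off between the size of the stored representation and the accuracy of its SHAP values, and does a sparse Fourier representation attain it?* Known formulas give a baseline without any spectral assumption: keeping all Fourier coefficients up to degree $d$ costs $O(n^d)$ numbers and leaves mean squared error at most $1/(d+1)$.

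**Our contributions:** We answer the question for bounded predictors on uniform binary features. With a budget between $n^d$ and $n^{d+1}$, the optimal worst-case error is asymptotically

$$\frac{\ln 2}{d+1}.$$

We first show that this error is attained by a sum of constantly many products of polynomials of degree at most $d$ (Theorem 1). We then find such a representation with $O(n^d)$ nonadaptive queries and $O(n^d\log n)$ operations, by Fourier transforming a few random restrictions (Theorem 3). No explainer with $o(n^{d+1})$ bits does better, even with unlimited computation and $o(n)$ fresh queries per explained input (Theorem 4). Finally, for small errors, every sparse Fourier surrogate is polynomially larger than ours in the worst case, however its frequencies are selected (Theorem 6). All results are for fixed accuracy and growing $n$.

## 2 Background

This section defines amortized explainers and expresses their error in the Fourier basis.

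### 2.1 Shapley values

We encode binary features as $\pm1$. A *predictor* is a function $h:\{-1,1\}^n\to[-1,1]$. For any real function $u$ on the cube and any input $x$, let $v(S)=\mathbb E_y\,u(x_S,y_{[n]\setminus S})$. The interventional SHAP value of feature $i$ is

$$\phi^u_i(x)=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).$$

Both $x$ and the background point $y$ are uniform. This is also the distribution under which Gorji et al. measure their Fourier approximation. If $y$ is drawn from a background dataset $\mathcal D$ instead, we write $\phi^{u,\mathcal D}$.

An *amortized explainer* has two stages, which share a random seed. The first accesses $h$ and stores $B$ bits. The second receives these bits and an input $x$, makes at most $Q$ adaptive queries to $h$, and returns $\psi(x)\in\mathbb R^n$. Unless stated otherwise, $Q=0$. Its *error* on $h$ is

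$$\mathbb E\,|\psi(x)-\phi^h(x)|^2,$$

where $|\cdot|$ is the Euclidean norm and the expectation is over $x$ and the seed.

### 2.2 Fourier representations

Write $u=\sum_S\hat u(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Inner products and norms of functions use the uniform probability measure, and $\|u\|=\|u\|_2$. Let $H_j$ be the span of the $\chi_S$ with $|S|=j$, and let $u^{=j}$ be the projection of $u$ onto $H_j$. The derivative and the noise operator are

$$\partial_iu=\sum_{S\ni i}\hat u(S)\chi_{S\setminus\{i\}},\qquad T_tu(x)=\sum_jt^ju^{=j}(x)=\mathbb E_{\xi\sim\mu_t}u(\xi x).$$

Here $\mu_t$ is the law of $n$ independent signs of mean $t$, and $\xi x$ is the coordinatewise product. The first proposition collects standard facts.

**Proposition 1.** *For every $u$,*

$$\phi_i^u(x)=\sum_{S\ni i}\frac{\hat u(S)\chi_S(x)}{|S|}=x_i\int_0^1T_t\partial_iu(x)\,dt,\tag{1}$$

$$\mathcal E(u):=\mathbb E_x|\phi^u(x)|^2=\sum_{j\ge1}\frac{\|u^{=j}\|^2}{j},\tag{2}$$

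$$|\phi^u(x)|\le\int_0^1\Big(\frac{\operatorname{Var}_{\xi\sim\mu_t}u(\xi x)}{1-t^2}\Big)^{1/2}dt.\tag{3}$$

*In particular, $|\phi^h(x)|\le\pi/2$ for every predictor $h$.* (Proof in Appendix B.1)

Explaining a surrogate $g$ in place of $h$ therefore has error $\mathcal E(h-g)$. Truncation at degree $d$ has error at most $1/(d+1)$, with equality for a parity of $d+1$ features. The closed form of Gorji et al. shows that the same quantity controls sampled backgrounds.

**Proposition 2.** *If $\mathcal D$ consists of independent uniform points, then $\mathbb E_{\mathcal D}\phi^{u,\mathcal D}=\phi^u$ and $\mathbb E_{x,\mathcal D}|\phi^{u,\mathcal D}(x)|^2\le(1+15/|\mathcal D|)\,\mathcal E(u)$.* (Proof in Appendix B.1)

## 3 Every bounded predictor has a compact factored surrogate

In this section, we introduce our representation and bound the part of a predictor that it misses. The next section shows how to compute it.

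### 3.1 Factored Fourier representations

Fix $d\ge1$. A *$d$-product of degree $\ell$* is a function $q_1\cdots q_m$ with

$$q_a\in H_{j_a},\qquad\|q_a\|\le1,\qquad1\le j_a\le d,\qquad j_1+\dots+j_m=\ell.$$

Its top part $(q_1\cdots q_m)^{=\ell}$ is an *atom*. The set $\mathcal A_\ell$ of these atoms is compact and symmetric.

A function is *$d$-factored of size $M$* if it is a linear combination of at most $M$ $d$-products, with degrees and absolute coefficients at most $M$. For constant $M$, it is described by $O(n^d)$ numbers, although it may have order $n^M$ nonzero Fourier coefficients.

### 3.2 The remainder is Gaussian

**Theorem 1.** *For all $d,L\ge1$ and $\delta>0$ there is a constant $K$ with the following property. For every $n$ and every predictor $h$, there are $g_\ell\in K\operatorname{conv}(\mathcal A_\ell)$ such that*

$$\sum_{\ell=1}^L\frac{\|h^{=\ell}-g_\ell\|^2}{\ell}\le\frac{\ln2}{d+1}+\delta.$$

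(Proof in Appendix B.2)

Intuitively, a homogeneous polynomial that is uncorrelated with all products of lower-degree ones behaves like a Gaussian independent of everything of lower degree. After we condition on the polynomials of degree at most $d$, the relevant part of $h$ is thus a bounded function of Gaussians, each of degree at least $d+1$. Borell's inequality says that the worst such function is the sign of one Gaussian. By (2), its cost is

$$\int_0^1\frac2\pi\arcsin(t^{d+1})\,\frac{dt}{t}=\frac{\ln2}{d+1}.\tag{4}$$

## 4 Computing SHAP values with factored representations

Theorem 1 does not identify the factors, and each ranges over a space of dimension up to $\binom nd$. We reduce the search to constant dimension.

A *random restriction* $\sigma=(J,y)$ consists of a uniform subset $J\subseteq[n]$ and an independent uniform point $y$. It turns $u$ into $u_\sigma(x)=u(x_J,y_{[n]\setminus J})$.

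**Lemma 2.** *Let $\|u\|_4\le U$, and let $\sigma_1,\dots,\sigma_R$ be independent random restrictions. For $1\le j\le d$, let $v_{s,j}\in H_j$ be estimates satisfying $\mathbb E\|v_{s,j}-(u_{\sigma_s})^{=j}\|^2\le U^2/\sqrt R$. Put $V_j=\operatorname{span}\{v_{1,j},\dots,v_{R,j}\}$, and let $\mathcal A_\ell(V)$ be the set of atoms whose factors lie in $V_1\cup\dots\cup V_d$. Then*

$$\mathbb E\Big[\max_{a\in\mathcal A_\ell}\langle u,a\rangle-\max_{a\in\mathcal A_\ell(V)}\langle u,a\rangle\Big]=O_{d,\ell}(UR^{-1/4}).$$

(Proof in Appendix B.3)

The reason is that fixing features moves information from high degrees to low degrees. If $u$ correlates with an atom, each factor of that atom correlates with the restrictions of $u$.

Our first stage maintains a surrogate $g$. It estimates the Fourier coefficients of degree at most $d$ of a few restrictions of $h-g$, searches their span for the best atom, and moves $g$ towards that atom. It repeats this a constant number of times for each degree $\ell$. The second stage evaluates the integral (1) for $g$ by sampling.

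**Theorem 3.** *For every $d\ge1$ and $\delta>0$, there is an amortized explainer with error at most $\frac{\ln2}{d+1}+\delta$ on every predictor.*

- *Its first stage uses $O(n^d)$ nonadaptive queries and $O(n^d\log n)$ operations. It stores, in $O(n^d)$ bits, a $d$-factored function $g$ of constant size with $\mathbb E\,\mathcal E(h-g)\le\frac{\ln2}{d+1}+\delta$.*
- *Its second stage uses no queries and $O(n^d)$ operations per input.*

*All constants depend only on $d$ and $\delta$.* (Proof in Appendix B.4)

Operations are on real numbers or $O(\log n)$-bit words, and forming a query is charged to that query. By Proposition 2, the same surrogate serves a freshly sampled background dataset, with its error multiplied by at most $1+15/|\mathcal D|$.

## 5 Optimality and comparison with other methods

**General black-box explainers.** The next bound places no restriction on the representation. It therefore covers neural explainers of bounded bit size, as well as surrogates corrected by sampling.

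**Theorem 4.** *For every integer $r\ge1$ and every $\delta>0$, there is $c>0$ such that the following holds for all large $n$. Every amortized explainer with $B\le cn^r$ and $Q\le cn$ has error at least $\frac{\ln2}{r}-\delta$ on some predictor with values in $\{-1,1\}$.* (Proof in Appendix B.5)

For such predictors, a first stage with $B$ queries can be replayed from its $B$ answers and the seed. The bound thus applies to queries too, even with unlimited memory. The condition on $Q$ has the right order, since sampling alone achieves error $O(n/Q)$ (Appendix B.1). Taking $r=d$ and combining with Theorem 3 gives our main result.

**Corollary 5.** *Fix $0<\varepsilon<\ln2$ such that $(\ln2)/\varepsilon$ is not an integer. To achieve error at most $\varepsilon$ on every predictor, the least number of stored bits and the least number of first-stage queries are both*

$$\Theta\big(n^{\lfloor(\ln2)/\varepsilon\rfloor}\big).$$

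For $Q=0$, the lower bound also holds when the second stage is given a sampled dataset $\mathcal D$ and must estimate $\phi^{h,\mathcal D}$. Averaging its output over $\mathcal D$ estimates $\phi^h$ with no larger error.

**Sparse Fourier and tree surrogates.** These do not attain the optimum, even when the predictor depends only on the sum of its features.

**Theorem 6.** *For every $\delta>0$ and every sufficiently large integer $r$, there are predictors $h_n$ with the following property. If, for each fixed $j\ge r$, the function $g_n$ has $o(n^j)$ nonzero Fourier coefficients of degree $j$, then*

$$\liminf_{n\to\infty}\mathcal E(h_n-g_n)\ge\frac{\pi^2/12-\delta}{r}.$$

(Proof in Appendix B.6)

The hypothesis holds for every $k$-sparse surrogate with $k=o(n^r)$. It also holds for tree ensembles with at most $n^{r-1}$ leaves in total and depth $D=n^{o(1)}$, because each leaf contributes at most $D^j$ frequencies of degree $j$. Table 1 summarizes the comparison. For small fixed $\varepsilon$, if sparse Fourier surrogates need $k$ terms in the worst case, ours needs only $O(k^{0.85})$ bits, since $12\ln2/\pi^2<0.85$.

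| Stored representation | Exponent of $n$ for error $\varepsilon\to0$ |
|---|---|
| All Fourier coefficients up to a fixed degree | $(1+o(1))/\varepsilon$ |
| Best sparse Fourier or shallow tree surrogate | at least $(0.822\ldots-o(1))/\varepsilon$ |
| Factored representation | $(0.693\ldots+o(1))/\varepsilon$ |
| Any representation | at least $(0.693\ldots-o(1))/\varepsilon$ |

*Table 1: Worst-case size of an amortized explainer.*

## Conclusions

We determined, up to constant factors, the memory and the number of queries needed to amortize SHAP values of a bounded predictor on uniform bits. Fast Fourier transforms suffice to reach this optimum, provided that their outputs are used as factors and their products are left unexpanded. Storing a list of frequencies costs polynomially more. Appendix C describes what remains open.

## A Relevant work

### A.1 Fourier representations and the cost of SHAP

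Gorji et al. (2025) are our starting point. The first expression in (1) is the classical equal division of interaction terms; see Bordt and von Luxburg (2023) and Arenas et al. (2026). The second is the formula of Owen (1972). Morales (2025) extends Fourier formulas to product measures on finite alphabets and bounds the SHAP error of a given truncation by its residual norm. That work does not optimize over representations.

Musco and Witter (2025) and Fumagalli et al. (2026) estimate the Shapley vector of a single game. Uribarri and Matakos (2026) prove evaluation lower bounds for exact values at bounded interaction order. Our problem differs in that one stored object must approximately explain a whole distribution of inputs.

### A.2 Gaussian structure of polynomials

Small contractions imply asymptotic normality (Nualart and Peccati, 2005). Lemma 7 below is a version of this principle, proved by discrete integration by parts as in Nourdin et al. (2010). Decompositions of polynomials into well-behaved pieces are due to Kane (2012) and De and Servedio (2014). De et al. (2017) apply them to noise stability.

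Herry et al. (2024) characterize limit laws of polynomials. Their Theorem 1.4 contains a degree count of the kind used in our Step 4. Our use of ultralimits follows the approach to regularity lemmas of Elek and Szegedy (2012). Transferring Borell's inequality to the cube is the method behind Majority Is Stablest (Mossel et al., 2010). Here we apply it conditionally on everything that a given memory budget can store.

### A.3 Algorithmic ingredients

Mossel and Neeman (2016) show that random restrictions expose linear structure in noise-stable functions. De et al. (2019) find relevant linear directions from sampled gradients. Lemma 2 uses these ideas for polynomial factors. We also use subspace sampling from sparse Walsh–Hadamard algorithms (e.g., Amrollahi et al., 2019), Maurey's sampling argument (Pisier, 1981), and the iteration of Frank and Wolfe (1956).

## B Proofs

We first recall three standard tools.

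*Hypercontractivity* (O'Donnell, 2014, Chapter 9). For $p\ge2$, we have $\|u\|_p\le(p-1)^{\deg(u)/2}\|u\|$. By Hölder's inequality, factors of positive degrees summing to $\ell$ satisfy

$$\|q_1\cdots q_m\|_4\le C_\ell\prod_a\|q_a\|,\qquad C_\ell=(4\ell)^{\ell/2}.\tag{5}$$

*Borell's inequality* (Borell, 1985; O'Donnell, 2014, Chapter 11). Let $Z,Z'$ be $t$-correlated standard Gaussian vectors, with $0\le t\le1$. Among measurable $F$ with values in $[-1,1]$ and a given mean, $\mathbb EF(Z)F(Z')$ is maximized by a function $\operatorname{sgn}(z_1-a)$. That function has covariance $\frac2\pi\int_0^te^{-a^2/(1+s)}(1-s^2)^{-1/2}ds$. Hence, if $F_m$ is the part of $F$ of Hermite degree $m$,

$$\sum_{m\ge1}t^m\|F_m\|^2\le\frac2\pi\arcsin t.\tag{6}$$

This extends to countably many variables by martingale convergence.

*Gaussian concentration.* If $X_1,\dots,X_m$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then

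$$\mathbb E\max_kX_k\le\max_k\mathbb EX_k+\lambda\sqrt{2\ln m}.\tag{7}$$

### B.1 Proof of propositions

*Proof of Proposition 1.* For $u=\chi_S$, the game is $v(T)=\chi_S(x)\mathbb 1[S\subseteq T]$. For nonempty $S$, its value is divided equally among the members of $S$. Linearity and $\int_0^1t^{|S|-1}dt=1/|S|$ give (1), and Parseval's identity gives (2).

Expanding $u$ also gives

$$\mathbb E_{\xi\sim\mu_t}[u(\xi x)(\xi_i-t)]=(1-t^2)\,x_iT_t\partial_iu(x).\tag{8}$$

The variables $(\xi_i-t)/\sqrt{1-t^2}$ are centered and orthonormal. Bessel's inequality yields $(1-t^2)\sum_i(T_t\partial_iu(x))^2\le\operatorname{Var}u(\xi x)$. Inserting this in (1) proves (3). ∎

Equations (1) and (8) also give the sampling bound mentioned in Section 5. Draw $t$ with density $\frac2\pi(1-t^2)^{-1/2}$ on $[0,1]$, and then $\xi\sim\mu_t$. The vector $\frac\pi2h(\xi x)(\xi-t\mathbf 1)/\sqrt{1-t^2}$ has mean $\phi^h(x)$ and second moment at most $\pi^2n/4$.

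*Proof of Proposition 2.* Consider one background point $y=\xi x$, where $\xi$ is uniform and independent of $x$. Put $A=\{i\in S:\xi_i=-1\}$. By Lemma 1 of Gorji et al. (2025), the SHAP value of feature $i$ for $\chi_S$ is $2\chi_S(x)/|A|$ if $i\in A$ and $|A|$ is odd, and is zero otherwise.

For fixed $\xi$, the contributions of different sets $S$ are orthogonal in $x$. Since $\mathbb E[1/(|A|+1)]\le2/(|S|+1)$,

$$\mathbb E|\phi^{u,\{y\}}(x)|^2\le\sum_{S\ne\emptyset}\hat u(S)^2\,\mathbb E\frac8{|A|+1}\le16\,\mathcal E(u).$$

Given $x$, the vector $\phi^{u,\mathcal D}(x)$ is an average of $|\mathcal D|$ independent copies of $\phi^{u,\{y\}}(x)$, each with mean $\phi^u(x)$. The claim follows. ∎

### B.2 Proof of Theorem 1

For $p\in H_j$ with $j\ge2$, define

$$\kappa(p)=\max\{\mathbb E[pqq']:\ 0<a<j,\ q\in H_a,\ q'\in H_{j-a},\ \|q\|,\|q'\|\le1\}.$$

**Lemma 7.** *Let $p\in H_j$ with $j\ge2$, let $Y$ have degree less than $j$, and suppose $\|p\|,\|Y\|\le M$. Then*

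$$\big|\mathbb Ee^{\mathrm i(p+Y)}-e^{-\|p\|^2/2}\,\mathbb Ee^{\mathrm iY}\big|=O_{j,M}(\kappa(p)).$$

*Proof.* Write $\kappa=\kappa(p)$. For $q\in H_b$ and $1\le c\le b\le j$, define a matrix $M_c(q)$ with rows indexed by sets $A$ of size $b-c$ and columns by sets $C$ of size $c$. Its entry is $\hat q(A\cup C)$ if $A\cap C=\emptyset$, and zero otherwise.

Then $\|M_c(q)\|_F^2=\binom bc\|q\|^2$, and $\|M_c(p)\|_{\rm op}\le\kappa$ for $c<j$. The columns of $M_1(p)$ show that $\|\partial_kp\|\le\kappa$ for every $k$. Grouping pairs of frequencies by their intersection gives

$$\sum_k\partial_kp\,\partial_kq=\sum_{c=1}^bc\sum_{A\cap A'=\emptyset}\big(M_c(p)M_c(q)^\top\big)_{A,A'}\,\chi_{A\cup A'}.$$

Each set arises as $A\cup A'$ in at most $4^j$ ways. So every term with $c<j$ has norm $O_j(\kappa\|q\|)$. The term $c=j$ occurs only when $b=j$, and equals $j\langle p,q\rangle$. For $W=sp+Y$ with $0\le s\le1$, it follows that

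$$\Big\|\sum_k\partial_kp\,\partial_kW-js\|p\|^2\Big\|=O(\kappa).$$

Flipping $x_k$ changes $W$ by $-2x_k\partial_kW$. Taylor's formula therefore gives $\partial_ke^{\mathrm iW}=\mathrm ie^{\mathrm iW}\partial_kW+r_k$ with $|r_k|\le(\partial_kW)^2$. By Cauchy–Schwarz and hypercontractivity,

$$\sum_k\mathbb E|r_k\,\partial_kp|\le\kappa\sum_k\|\partial_kW\|_4^2\le\kappa\,3^jj\|W\|^2.$$

Let $\theta(s)=\mathbb Ee^{\mathrm iW}$. Since $j\,\mathbb E[pf]=\sum_k\mathbb E[\partial_kp\,\partial_kf]$ for every $f$,

$$\theta'(s)=\frac{\mathrm i}{j}\sum_k\mathbb E\big[\partial_kp\,\partial_ke^{\mathrm iW}\big]=-s\|p\|^2\theta(s)+O(\kappa).$$

Multiply by $e^{s^2\|p\|^2/2}$ and integrate over $[0,1]$. ∎

*Proof of Theorem 1.* Suppose the theorem fails for some $d,L,\delta$. For each $\nu\in\mathbb N$, choose a counterexample $h_\nu$ to $K=\nu$, on $n_\nu$ features. All limits in $\nu$ are along a fixed nonprincipal ultrafilter.

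Consider sequences $(u_\nu)$ of functions on these cubes that are bounded in $L^p$ for every $p<\infty$. The joint laws of finitely many such sequences are tight, and their limits are consistent. Kolmogorov's extension theorem gives one probability space carrying a random variable $[u_\nu]$ for each sequence. This assignment respects sums and products almost surely. By uniform integrability, the mean of $[u_\nu]$ is $\lim\mathbb Eu_\nu$. Put $h=[h_\nu]$, so that $|h|\le1$.

Let $\mathbf H_j$ consist of the variables $[q_\nu]$ with $q_\nu\in H_j$ and $\sup_\nu\|q_\nu\|<\infty$. It is isometric to an ultraproduct of Hilbert spaces, so it is closed in $L^2$. These spaces are mutually orthogonal, inherit hypercontractivity, and satisfy $\mathbf H_{\le a}\mathbf H_{\le b}\subseteq\mathbf H_{\le a+b}$. The orthogonal projection onto $\mathbf H_j$ satisfies $\pi_j[u_\nu]=[u_\nu^{=j}]$.

**Step 1: the Gaussian part.** For $j>d$, let $\mathbf P_j$ consist of the elements of $\mathbf H_j$ orthogonal to every product $qq'$ with $q\in\mathbf H_a$, $q'\in\mathbf H_{j-a}$ and $0<a<j$. If $p=[p_\nu]\in\mathbf P_j$, testing against the maximizers that define $\kappa(p_\nu)$ shows that $\lim\kappa(p_\nu)=0$. Lemma 7 gives

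$$\mathbb Ee^{\mathrm i(p+Y)}=e^{-\|p\|^2/2}\,\mathbb Ee^{\mathrm iY}\qquad(Y\in\mathbf H_{<j}).$$

Let $\mathbf P$ be the closed span of all the $\mathbf P_j$. Applying the identity from the highest degree downwards, and then taking limits, proves it for all $p\in\mathbf P$ and $Y\in\mathbf H_{\le d}$. Both are linear spaces. Hence $\mathbf P$ is a centered jointly Gaussian family, independent of $\mathcal F=\sigma(\mathbf H_{\le d})$.

**Step 2: generators.** A *monomial* is a finite, possibly empty, product of elements of $\mathbf H_1,\dots,\mathbf H_d,\mathbf P_{d+1},\mathbf P_{d+2},\dots$. Its *weight* is the sum of the degrees of its factors. Factors from the spaces $\mathbf P_j$ are called *Gaussian*.

We claim that monomials of weight at most $\ell$ span a dense subspace of $\mathbf H_{\le\ell}$. This is clear for $\ell\le d$. For $\ell>d$, the orthogonal complement of $\mathbf P_\ell$ in $\mathbf H_\ell$ is the closed span of the variables $\pi_\ell(qq')$, with $q,q'$ as in Step 1. Each differs from $qq'$ by an element of $\mathbf H_{<\ell}$. By induction, $q$ and $q'$ are $L^2$ limits of combinations of monomials of weights at most $a$ and $\ell-a$. Hypercontractivity makes these $L^4$ limits, so their products converge to $qq'$ in $L^2$. This proves the claim.

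**Step 3: the surrogate.** Let $\mathbb E_{\mathcal F}$ denote conditional expectation, and put $g=\mathbb E_{\mathcal F}h$. By independence, $\mathbb E_{\mathcal F}$ replaces the product of the Gaussian factors of a monomial by its mean. By Step 2, it maps $\mathbf H_{\le\ell}$ into the closed span of the monomials of weight at most $\ell$ that have no Gaussian factors.

In particular, $\mathbb E_{\mathcal F}$ preserves $\mathbf H_{\le\ell}$. Being self-adjoint, it commutes with $\pi_{\le\ell}$. Therefore

$$\pi_\ell g=\pi_\ell\,\mathbb E_{\mathcal F}\,\pi_{\le\ell}h$$

is an $L^2$ limit of finite linear combinations of variables $[a_\nu]$ with $a_\nu\in\mathcal A_\ell$.

**Step 4: the error.** The conditional expectation of $h$ given $\mathcal F$ and $\mathbf P$ depends on countably many generators. Write it as $F(Y,Z)$, where $|F|\le1$, $Y$ is a sequence in $\mathbf H_{\le d}$, and $Z$ is an orthonormal sequence in $\mathbf P$. For fixed $Y$, let $F_m$ be its part of Hermite degree $m$ in $Z$. Then $F_0=g$.

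A monomial of weight at most $\ell$ is orthogonal to $h-F$. It has at most $\ell/(d+1)$ Gaussian factors. Conditioning on $\mathcal F$ shows that it is also orthogonal to $F_m$ whenever $m>\ell/(d+1)$. By Step 2,

$$\|\pi_{\le\ell}(h-g)\|^2\le\sum_{1\le m\le\ell/(d+1)}\|F_m\|^2.$$

Multiply by $1/(\ell(\ell+1))$ and sum over $\ell\ge1$. Then apply (6) for each fixed $Y$, followed by (4) with exponent one:

$$\sum_{\ell\ge1}\frac{\|\pi_\ell(h-g)\|^2}{\ell}\le\frac1{d+1}\sum_{m\ge1}\frac{\|F_m\|^2}{m}=\frac1{d+1}\int_0^1\sum_{m\ge1}t^m\|F_m\|^2\,\frac{dt}t\le\frac{\ln2}{d+1}.$$

**Step 5: return to the cubes.** For $\ell\le L$, approximate $\pi_\ell g$ by finite combinations as in Step 3, so that the first $L$ terms on the left total at most $\frac{\ln2}{d+1}+\frac\delta2$. The coefficients of these combinations do not depend on $\nu$. Their representatives therefore lie in $K_0\operatorname{conv}(\mathcal A_\ell)$ for a fixed $K_0$. For some $\nu\ge K_0$, these representatives satisfy the inequality of the theorem for $h_\nu$. This is a contradiction. ∎

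### B.3 Proof of Lemma 2

Let $q\in H_j$ and $w\in H_{\ell-j}$. For $\sigma=(J,y)$,

$$\langle u_\sigma,q\rangle=\sum_{S\subseteq J,\ T\subseteq J^c}\hat q(S)\hat u(S\cup T)\chi_T(y),\qquad\langle w_\sigma,1\rangle=\sum_{T\subseteq J^c}\hat w(T)\chi_T(y).$$

Disjoint sets $S,T$ of total size $\ell$ satisfy $S\subseteq J$ and $T\subseteq J^c$ with probability $2^{-\ell}$. Averaging the product over $y$ and then $J$ gives

$$\langle u,(qw)^{=\ell}\rangle=2^\ell\,\mathbb E_\sigma\big[\langle u_\sigma,q\rangle\langle w_\sigma,1\rangle\big].$$

By Cauchy–Schwarz,

$$|\langle u,(qw)^{=\ell}\rangle|\le2^\ell\|w\|\,\langle q,\Sigma_jq\rangle^{1/2},\qquad\Sigma_j=\mathbb E_\sigma\big[(u_\sigma)^{=j}\otimes(u_\sigma)^{=j}\big].\tag{9}$$

Let $\widehat\Sigma_j$ be the corresponding average over $\sigma_1,\dots,\sigma_R$. Independence and Jensen's inequality give

$$\mathbb E\|\Sigma_j-\widehat\Sigma_j\|_F^2\le\mathbb E_\sigma\|u_\sigma\|^4/R\le U^4/R.$$

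Every $q\in H_j$ with $q\perp V_j$ and $\|q\|\le1$ satisfies

$$\langle q,\Sigma_jq\rangle\le\tau_j:=\|\Sigma_j-\widehat\Sigma_j\|_F+\frac1R\sum_s\|(u_{\sigma_s})^{=j}-v_{s,j}\|^2,$$

and $\mathbb E\tau_j\le2U^2/\sqrt R$.

Take an optimal atom and replace its factors, one at a time, by their projections onto the spaces $V_j$. Apply (9) with $q$ the discarded component and $w$ the top part of the product of the other factors. By (5), the total change in correlation is at most $\ell2^\ell C_\ell\max_j\sqrt{\tau_j}$. Taking expectations proves the lemma. ∎

### B.4 Proof of Theorem 3

Let $L=\lceil4/\delta\rceil$. Apply Theorem 1 with $\delta/4$ to obtain $K$ and functions $g^*_\ell$. Degrees above $L$ contribute at most $1/L$ to (2), so

$$\mathcal E\Big(h-\sum_{\ell=1}^Lg_\ell^*\Big)\le\frac{\ln2}{d+1}+\frac\delta2.\tag{10}$$

All parameters below are independent of $n$ and $h$. We first give three subroutines, for a fixed $\ell\le L$ and a residual $u=h-g$ with $g$ $d$-factored of constant size.

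**Replacing an atom by products.** Let $a=f^{=\ell}$, where $f$ is a $d$-product of degree $\ell$. Solve the Vandermonde system

$$\sum_{k=0}^\ell\lambda_k(k/\ell)^j=\mathbb 1[j=\ell]\qquad(0\le j\le\ell).$$

Then $a=\sum_k\lambda_kT_{k/\ell}f$. Replace each $T_tf$ by the average of $m$ functions $x\mapsto f(\xi x)$, with independent $\xi\sim\mu_t$. Each of these is again a $d$-product. The result $\tilde a$ is $d$-factored and satisfies $\mathbb E\|\tilde a-a\|^2=O_\ell(1/m)$. Moreover, $\|\tilde a\|_4\le C_\ell\sum_k|\lambda_k|$, whatever the value of $m$.

**Transforming a restriction.** Choose the least $s$ with $2^s\ge\sqrt R\,n^d$. Draw uniform $\alpha_1,\dots,\alpha_n\in\mathbb F_2^s$ and $b\in\{-1,1\}^n$. The points

$$x^z=\big(b_i(-1)^{\langle\alpha_i,z\rangle}\big)_{i\le n},\qquad z\in\mathbb F_2^s,$$

are uniform and pairwise independent. So $2^{-s}\sum_zu_\sigma(x^z)\chi_S(x^z)$ is an unbiased estimate of $\widehat{u_\sigma}(S)$, with variance at most $2^{-s}\|u_\sigma\|^2$. Summing over $|S|=j\le d$ gives the accuracy required in Lemma 2.

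We have $\chi_S(x^z)=\chi_S(b)(-1)^{\langle\sum_{i\in S}\alpha_i,z\rangle}$. One fast Walsh–Hadamard transform of length $2^s$ therefore computes all the estimates. In the other direction, one transform evaluates any polynomial of degree at most $d$ at all the points $x^z$. Applying this to each restricted factor of $g$ evaluates $g_\sigma$. The total cost is $O(n^d)$ queries and $O(n^d\log n)$ operations.

**Finding an atom.** For any $\eta>0$ and any fixed failure probability, we can find $a\in\mathcal A_\ell$ and a $d$-factored $\tilde a$ with

$$\langle u,a\rangle\ge\max_{a'\in\mathcal A_\ell}\langle u,a'\rangle-\eta,\qquad\|\tilde a-a\|\le\eta.\tag{11}$$

To do so, apply Lemma 2 with a large constant $R$, and compute orthonormal bases of the spaces $V_j$. They have dimension at most $R$. By (5), fine nets of their unit balls give a fine net of $\mathcal A_\ell(V)$ of constant size.

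For each atom of the net, construct $\tilde a$ and estimate $\langle u,\tilde a\rangle$ from uniform samples. A constant number of samples suffices, because $\|u\|_4$ and $\|\tilde a\|_4$ are bounded. Return the atom with the largest estimate. Markov's inequality and a union bound give (11).

**First stage.** For each $\ell\le L$, start with $g_\ell=\bar g_\ell=0$. Repeat the following $I$ times: apply (11) to $u=h-g_\ell$, and set

$$g_\ell\leftarrow(1-\theta)g_\ell+\theta K\tilde a,\qquad\bar g_\ell\leftarrow(1-\theta)\bar g_\ell+\theta Ka.$$

Here $\theta\in(0,1)$, and $\bar g_\ell$ is used only in the analysis. Throughout, $\|g_\ell\|_4$ is bounded in terms of $K$ and $L$ alone.

Suppose all calls succeed. Then $\|g_\ell-\bar g_\ell\|\le K\eta$. The functions $\bar g_\ell$, $g_\ell^*$ and $Ka$ lie in $K\operatorname{conv}(\mathcal A_\ell)\subseteq H_\ell$, whose diameter is at most $\beta=2KC_\ell$. Hence (11) implies

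$$\langle h-\bar g_\ell,\,Ka-g_\ell^*\rangle\ge-\eta',\qquad\eta'=K(1+\beta)\eta.$$

Put $e=\|h^{=\ell}-\bar g_\ell\|^2-\|h^{=\ell}-g^*_\ell\|^2$. By convexity, $e\le2\langle h-\bar g_\ell,g_\ell^*-\bar g_\ell\rangle$. After one step, its new value is at most

$$e-2\theta\langle h-\bar g_\ell,Ka-\bar g_\ell\rangle+\theta^2\beta^2\le(1-\theta)e+2\theta\eta'+\theta^2\beta^2.$$

Initially $e\le1$, so at the end $e\le(1-\theta)^I+2\eta'+\theta\beta^2$. This bound can be made arbitrarily small.

Let $g=\sum_\ell g_\ell$. To store it, round the Fourier coefficients of each factor towards zero, to multiples of $\eta n^{-d/2}$. Each factor moves by at most $\eta$ in norm and stays in the unit ball. By Cauchy–Schwarz, its integer multipliers have total absolute value at most $n^d/\eta$. A unary encoding thus takes $O(n^d)$ bits. By (5), rounding changes $g$ by $O_{K,L}(\eta)$. The coefficients of the products are fixed by the parameters.

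The seminorm $\mathcal E^{1/2}$ is dominated by $\|\cdot\|$. By (10), we can therefore choose $\theta$, $I$ and $\eta$ so that $\mathcal E(h-g)\le\frac{\ln2}{d+1}+\frac{3\delta}4$ when all calls succeed. Since $\|g\|=O_{K,L}(1)$ on every outcome, a small enough failure probability gives

$$\mathbb E\,\mathcal E(h-g)\le\frac{\ln2}{d+1}+\frac{7\delta}8.$$

There are constantly many calls. Their sample sizes can be fixed in advance, and their query points depend only on the seed.

**Second stage.** Draw $t$ uniformly from $[0,1]$ and $\xi\sim\mu_t$. By (1), the vector $(x_i\partial_ig(\xi x))_{i\le n}$ is an unbiased estimate of $\phi^g(x)$. Its second moment, averaged over $x$, is $\sum_jj\|g^{=j}\|^2\le L\|g\|^2$. Averaging constantly many copies adds at most $\delta/8$ to the error.

One pass over the coefficients of a factor gives its value and all its derivatives at $\xi x$. These determine its values at all neighbors of $\xi x$, and hence all derivatives of $g$ there. Each copy costs $O(n^d)$ operations. ∎

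### B.5 Proof of Theorem 4

Let $N=\binom nr$, and let $G=(G_S)_{|S|=r}$ be a standard Gaussian vector. Define

$$p_G=N^{-1/2}\sum_{|S|=r}G_S\chi_S,\qquad h_G=\operatorname{sgn}(p_G).$$

We bound the error averaged over $G$, so we may fix the explainer's seed. For $\tau>0$, let $f_G$ be $p_G/\tau$ clipped to $[-1,1]$. Each $p_G(x)$ is standard Gaussian, so $\mathbb E\|h_G-f_G\|^2\le\tau$.

**Step 1: the size of the SHAP values.** The correlation of $p_G(x)$ and $p_G(\xi x)$ is $k(\xi)=N^{-1}\sum_S\chi_S(\xi)$. Under $\mu_t$, it has mean $t^r$. Its variance is at most $r^2/n$, because disjoint sets give independent terms. The arcsine formula for Gaussian signs gives

$$\mathbb E_G\langle h_G,T_th_G\rangle=\mathbb E_\xi\,\tfrac2\pi\arcsin k(\xi)\longrightarrow\tfrac2\pi\arcsin(t^r).$$

By (2), $\mathcal E(u)=\int_0^1\langle u,(T_t-T_0)u\rangle\,dt/t$. Fatou's lemma and (4) yield

$$\liminf_n\mathbb E\,\mathcal E(h_G)\ge\frac{\ln2}{r}.$$

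**Step 2: the stored bits.** For a stored string $m$ and an input $x$, there are at most $2^Q$ possible outputs. Let $\Psi_m(x)$ consist of zero and the unit vectors in the directions of the nonzero outputs. This set does not depend on $G$. Define

$$\Lambda_m(u)=\mathbb E_x\max_{e\in\Psi_m(x)}\langle\phi^u(x),e\rangle.$$

For a unit vector $e$ and $s\ge0$, we have $|\phi-se|^2\ge|\phi|^2-\max(\langle\phi,e\rangle,0)^2$. Since $|\phi^{h_G}(x)|\le\pi/2$, the error on $h_G$ is at least

$$\mathcal E(h_G)-\frac\pi2\max_m\Lambda_m(h_G).\tag{12}$$

By (2), $|\Lambda_m(u)-\Lambda_m(u')|\le\|u-u'\|$. Hence $G\mapsto\Lambda_m(f_G)$ is $1/(\tau\sqrt N)$-Lipschitz, and (7) gives

$$\mathbb E\max_m\Lambda_m(h_G)\le\sqrt\tau+\frac1\tau\sqrt{\frac{2B}N}+\max_m\mathbb E\Lambda_m(f_G).\tag{13}$$

**Step 3: the fresh queries.** Replacing $G_S$ by $\chi_S(x)G_S$ shows that the law of $\phi^{f_G}(x)$ does not depend on $x$. We study it at $x=\mathbf 1$. Condition on $p_G(\mathbf 1)$, so that $G$ is a standard Gaussian vector on an affine hyperplane.

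This conditional law is invariant under permutations of the features. The conditional mean of $\phi^{f_G}(\mathbf 1)$ therefore has equal coordinates. Their sum lies in $[-2,2]$, since $\sum_i\phi_i^u(x)=u(x)-\mathbb Eu$. The conditional mean thus has norm at most $2/\sqrt n$.

For $G,G'$ in the hyperplane, put $\Delta=p_G-p_{G'}$. Its mean under $\mu_t$ is $t^r\Delta(\mathbf 1)=0$. Cauchy–Schwarz gives $(\partial_i\Delta)^2\le\frac rn\sum_{S\ni i}(G_S-G'_S)^2$ at every point. By the Efron–Stein inequality,

$$\tau^2\operatorname{Var}_{\mu_t}(f_G-f_{G'})\le\mathbb E_{\mu_t}\Delta^2\le(1-t^2)\sum_i\mathbb E_{\mu_t}(\partial_i\Delta)^2\le(1-t^2)\frac{r^2}n|G-G'|^2.$$

By (3), the map $G\mapsto\phi^{f_G}(\mathbf 1)$ is $r/(\tau\sqrt n)$-Lipschitz on the hyperplane. Apply (7) conditionally to the at most $2^Q+1$ vectors in $\Psi_m(x)$, and then average. For every $m$, this gives

$$\mathbb E\Lambda_m(f_G)\le\frac2{\sqrt n}+\frac r\tau\sqrt{\frac{2(Q+1)}n}.\tag{14}$$

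Combine Step 1 with (12)–(14). Choosing first $\tau$ small, then $c$ small, and then $n$ large makes the average error at least $\frac{\ln2}r-\delta$. Some $h_G$ has at least this error. ∎

### B.6 Proof of Theorem 6

Let $\lambda^2=(1+\delta)r$, and define

$$F(z)=\operatorname{sgn}\sin(\lambda z),\qquad h_n(x)=F\Big(n^{-1/2}\sum_ix_i\Big).$$

Let $w_j$ be the squared norm of the part of $F$ of Hermite degree $j$, so that $\sum_jw_j=1$. Let $Z,Z'$ be independent standard Gaussians, and put $Z_t=tZ+\sqrt{1-t^2}Z'$. The function $F$ is bounded and almost everywhere continuous. For $0\le t<1$, the bivariate central limit theorem gives

$$\sum_jt^j\|h_n^{=j}\|^2\longrightarrow\mathbb EF(Z)F(Z_t)=\sum_jt^jw_j.$$

The continuity theorem for generating functions implies $\|h_n^{=j}\|^2\to w_j$ for each $j$.

Since $h_n$ is symmetric, each of its squared coefficients of degree $j$ is at most $1/\binom nj$. For fixed $j\ge r$, the support of $g_n$ therefore covers only $o(1)$ of the weight of $h_n$ at degree $j$. Consequently,

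$$\liminf_n\mathcal E(h_n-g_n)\ge\sum_{j\ge r}\frac{w_j}j.\tag{15}$$

It remains to evaluate this sum as $r\to\infty$. Let $X$ take the value $j$ with probability $w_j$. Fix $s>0$ and set $t=e^{-s/\lambda^2}$. The pair $(\lambda Z\bmod2\pi,\ \lambda(Z_t-Z))$ converges in law to $(\Theta,\sqrt{2s}\,Z')$, where $\Theta$ is uniform on the circle and independent of $Z'$. The square wave has Fourier series $\frac4\pi\sum_{k\text{ odd}}\sin(kz)/k$, summed over positive $k$. Hence

$$\mathbb Ee^{-sX/\lambda^2}=\mathbb EF(Z)F(Z_t)\longrightarrow\sum_{k\text{ odd}}\frac8{\pi^2k^2}\,e^{-sk^2}.$$

So $X/\lambda^2$ converges in law to the variable that equals $k^2$ with probability $8/(\pi^2k^2)$ for odd $k$. The limit of $X/r$ has no mass at $1$, and therefore

$$r\sum_{j\ge r}\frac{w_j}j=\mathbb E\Big[\frac rX\,\mathbb 1[X\ge r]\Big]\longrightarrow\frac{8}{(1+\delta)\pi^2}\sum_{k\text{ odd}}\frac1{k^4}=\frac{\pi^2}{12(1+\delta)}.$$

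This limit exceeds $\pi^2/12-\delta$. Together with (15), it proves the theorem. ∎

## C Limitations & Future Work

### C.1 Dependence on the accuracy

The constant $K$ in Theorem 1 comes from compactness, and we have no explicit bound on it. Our results determine the dependence on $n$, but do not show a speedup over FourierSHAP at practical sizes. We report no experiments. For predictors that really are sparse, FourierSHAP can be much cheaper than these worst-case bounds.

When $(\ln2)/\varepsilon$ is an integer $m$, our bounds place the optimal exponent between $m-1$ and $m$. We also leave open the leading constant for sparse Fourier surrogates, which lies between $\pi^2/12$ and $1$.

### C.2 Other distributions

Our upper bound assumes uniform inputs and a uniform or uniformly sampled background. The lower bounds constrain every method whose guarantee includes this case. It would be interesting to know whether $\ln2$ is also the constant for biased and categorical features, and how it changes for a fixed background dataset known to the first stage.
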